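\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\ZBM}{Z_{\mathrm{B},M}}
\newcommand{\ZS}{Z_{\mathrm{B,SPA}}}
\newcommand{\defeq}{\triangleq}
\newcommand{\tran}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Constant in the Graph-Cover Theorem for Double-Edge Factor Graphs}
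\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Vontobel proved a graph-cover theorem for double-edge factor graphs. It says that the degree-$M$ Bethe partition function converges to the largest value of a sum-product-algorithm (SPA) fixed point, provided that the per-node relative loop weights $L_f$ at that fixed point satisfy $\prod_f(1+L_f)<3/2$.

In this paper, we determine the largest constant that can replace $3/2$, for every connected graph that has a cycle and no self-loops. If the girth is $\gamma$, the constant is $2^\gamma$ when the graph has at least two independent cycles, and $3^\gamma$ when it has exactly one. In the first case, the examples that show optimality have a unique SPA fixed point, and its value is smaller than the growth rate of the covers. All the examples have singular Choi matrices. They also show that the graph-cover conjecture of Huang and Vontobel is false as stated.

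The sufficiency of $2^\gamma$ comes from a more general result. We identify, up to its boundary, the set of weight vectors $(L_f)_f$ that force convergence to the value of a given fixed point, maximal or not. Inside this set we find the exact asymptotics of the average partition function of the covers. In particular, the condition $\max_f L_f<1$ suffices, whatever the size and the degrees of the graph.
\end{abstract}

\section{Introduction}

The sum-product algorithm (SPA) approximates the partition function of a factor graph by a value computed from a fixed point of local message updates. For a standard normal factor graph (S-NFG), whose local functions are nonnegative, this approximation is closely tied to the Bethe free energy~\cite{YFW05}. Double-edge normal factor graphs (DE-NFGs)~\cite{CV17} have complex local functions subject to positive-semidefinite (PSD) constraints. They arise in quantum information processing, for instance as norms of tensor-network states~\cite{AA21}.

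Finite graph covers give the SPA approximation a combinatorial meaning. Let $\ZBM(\sfN)$ be the $M$-th root of the average partition function of the $M$-covers of a factor graph $\sfN$. Three earlier results are the background for this paper.
\begin{itemize}
\item Vontobel~\cite{V13} proved that, for every S-NFG, $\limsup_M\ZBM(\sfN)$ is the Bethe partition function.

\item Mori and Tanaka~\cite[Lemma 16]{MT12} gave the constant prefactor of $\ZBM(\sfN)^M$ for nonnegative models with finitely many Bethe minima, all interior and nondegenerate. Each minimum contributes the square root of an edge zeta function~\cite{WF09}.

\item Huang and Vontobel~\cite{HV} conjectured that, for every DE-NFG, $\limsup_M\ZBM(\sfN)$ is the largest fixed-point value $\ZS^*(\sfN)$. Extending the loop calculus of~\cite{CC06,Mori15}, they attached a relative loop weight $L_f\geq0$ to each node $f$ at a maximizing fixed point. Their main theorem~\cite[Theorem 46]{HV} is the implication
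\begin{align}
\prod_f(1+L_f)<\frac32
\quad\Longrightarrow\quad
\lim_{M\to\infty}\ZBM(\sfN)=\ZS^*(\sfN).
\label{eq:HV}
\end{align}
\end{itemize}

We ask how far the constant in~\eqref{eq:HV} can be raised. A single cycle suggests an answer.

\begin{example}\label{ex:cycle}
Take a cycle of length $\gamma$ with binary alphabets and local functions $\mathrm{diag}(1,L_f)$. The messages concentrated on the symbol $0$ form a fixed point of value $1$ with loop weights $L_f$. With $a\defeq\prod_fL_f$, one has
\begin{align*}
\ZBM(\sfN)^M=1+a+\cdots+a^M,
\qquad
\prod_f(1+L_f)\geq 2^\gamma\sqrt a .
\end{align*}
So $\ZBM(\sfN)\to1$ whenever $\prod_f(1+L_f)<2^\gamma$.
\end{example}

This example proves no bound in either direction. On a general graph, the loops in a cover can branch and can project onto the base graph with arbitrary fractional densities, and their complex weights can cancel. In the other direction, taking $a>1$ does not give a counterexample, because the chosen fixed point is then no longer the maximizing one. In fact, graphs with exactly one cycle are the only connected graphs for which $2^\gamma$ is the wrong answer.

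\subsection{Main Contributions}

Let $c(\sfG)$ be the largest constant that can replace $3/2$ in~\eqref{eq:HV} for all DE-NFGs on the graph $\sfG$. Our main result, Theorem~\ref{thm:main}, is that a connected graph of finite girth $\gamma$ has
\begin{align*}
c(\sfG)=
\begin{cases}
2^\gamma & \text{if $\sfG$ has at least two independent cycles},\\
3^\gamma & \text{if $\sfG$ has exactly one cycle}.
\end{cases}
\end{align*}
Thus the best constant valid for all graphs is $4$, and the best one for simple graphs is $8$. The proof has three main ingredients.
\begin{enumerate}
\item \textbf{The region of loop weights.} An entropy inequality on a polytope decides, up to boundary cases, which vectors $(L_f)_f$ force convergence to the value of a given fixed point (Theorem~\ref{thm:region}). A determinant identity excludes cancellation, so the loop corrections need not be smaller than the leading term.

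\item \textbf{A girth inequality.} This region contains every vector with $\prod_f(1+L_f)<2^\gamma$, and every vector with $\max_fL_f<1$ (Theorem~\ref{thm:girth}).

\item \textbf{Extremal examples.} When there is a second cycle, we perturb Example~\ref{ex:cycle} so that the fixed point of larger value disappears while the growth rate of the covers stays above $1$ (Theorem~\ref{thm:example}). With only one cycle this requires a repeated eigenvalue of the transfer matrix, which leads to $3^\gamma$ (Proposition~\ref{prop:unicyclic}).
\end{enumerate}

\textbf{Comparison with related work}: The loop-calculus transform (LCT) for DE-NFGs, and the idea of averaging over covers after applying it, are from~\cite{HV}. The expansion by types is from~\cite{V13}. That a Jordan block can leave a fixed-point value undefined is noted in~\cite[Section II]{HV}, and our examples build on this. Mori~\cite[Section 5.1]{Mori13} pointed out that, among connected loops of bounded size, only cycles survive in a large random cover. The prefactor in Theorem~\ref{thm:region} is the complex-valued counterpart of the one in~\cite{MT12}. Our polytope is related to the fundamental cone of a cycle code~\cite{KLVW07}, and one step of the girth inequality resembles the tree bounds for pseudo-codewords in~\cite{FWK05}.

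More recent work treats different questions. The papers~\cite{MSTA26,MZMAG26} study cluster expansions of a single tensor network under decay assumptions on its loops. Watanabe~\cite{W26} studies algebraic relations between cover averages and the values of all complex fixed points. Dong and Jain~\cite{DJ26} obtain sharp girth-dependent bounds on the error of the Bethe permanent. We know of no earlier improvement of the constant in~\eqref{eq:HV}.

\subsection{Basic Notations and Definitions}

A graph $\sfG=(\setF,\setE)$ is finite and has no self-loops and no isolated nodes. Parallel edges are allowed, and two of them form a cycle of length $2$. The girth $\gamma$ is the length of a shortest cycle, and $\partial f$ is the set of edges at the node $f$. A connected graph has exactly one cycle if $|\setE|=|\setF|$, and at least two independent cycles if $|\setE|>|\setF|$.

Logarithms are natural, with $\log0=-\infty$ and $0\cdot\log0=0$. We write $h(p)\defeq-p\log p-(1-p)\log(1-p)$ and $(M)_N\defeq M(M-1)\cdots(M-N+1)$. The weight of a configuration is its number of nonzero components.

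Sections~\ref{sec:denfg} and~\ref{sec:lct} recall the definitions. Section~\ref{sec:region} describes the region of loop weights, Section~\ref{sec:constant} determines the optimal constant, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Double-Edge Normal Factor Graphs and Their Covers}\label{sec:denfg}

We use the setting of~\cite[Sections III and IV]{HV}.

\begin{definition}
A DE-NFG $\sfN$ on $\sfG$ assigns to each edge $e$ a finite alphabet $\mathcal X_e\ni0$ and a variable $\tilde x_e=(x_e,x_e')\in\mathcal X_e^2$. It assigns to each node $f$ a complex function $f(\tilde\vx_{\partial f})$ whose Choi matrix, with rows indexed by $\vx_{\partial f}$ and columns by $\vx'_{\partial f}$, is PSD. The partition function is $Z(\sfN)\defeq\sum_{\tilde\vx}\prod_ff(\tilde\vx_{\partial f})$.
\end{definition}

The partition function of a DE-NFG is always nonnegative. As in~\cite{HV}, we assume $Z(\sfN)>0$ for the base graph. We abbreviate the symbol $(0,0)$ to $0$.

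\begin{definition}
An SPA fixed point $\vmu$ consists of a nonzero PSD message $\mu_{e,f}:\mathcal X_e^2\to\mathbb C$ entering $f$ along $e$, for all $f$ and $e\in\partial f$, such that the following holds. Whenever $e$ joins $f$ and $f'$, there is a $\kappa_{e,f'}>0$ with
\begin{align}
\sum_{\tilde\vx_{\partial f\setminus e}}f(\tilde\vx_{\partial f})\prod_{e'\in\partial f\setminus e}\mu_{e',f}(\tilde x_{e'})=\kappa_{e,f'}\cdot\mu_{e,f'}(\tilde x_e).
\label{eq:spa}
\end{align}
Messages that differ by a positive factor are identified. Put
\begin{align*}
Z_f\defeq\sum_{\tilde\vx_{\partial f}}f(\tilde\vx_{\partial f})\prod_{e\in\partial f}\mu_{e,f}(\tilde x_e),
\qquad
Z_e\defeq\sum_{\tilde x_e}\mu_{e,f}(\tilde x_e)\,\mu_{e,f'}(\tilde x_e).
\end{align*}
We call $\vmu$ regular if $Z_e>0$ for all $e$. Only in this case is its value
$\ZS(\sfN,\vmu)\defeq\prod_fZ_f/\prod_eZ_e$ defined. We call $\vmu$ maximal if it has the largest value among all regular fixed points, and we denote this value by $\ZS^*(\sfN)$.
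\end{definition}

The left-hand side of~\eqref{eq:spa} is PSD whenever the incoming messages are, and $Z_e\geq0$ for any two PSD messages~\cite[Section III]{HV}. At a fixed point $Z_f=\kappa_{e,f'}Z_e$, so a regular fixed point has a positive value.

\begin{definition}
An $M$-cover of $\sfN$ has $M$ copies of every node, with the same local function. For every edge $e$, the copies of its two endpoints are matched by a permutation $\sigma_e$, which acts on both strands together. The number $\ZBM(\sfN)$ is the $M$-th root of the mean partition function of the cover when the $\sigma_e$ are independent and uniform.
\end{definition}

\begin{remark}\label{rem:embed}
We view an S-NFG as a DE-NFG by placing the values of each local function on the diagonal of its Choi matrix. This preserves the partition function of every cover. By~\eqref{eq:spa}, all fixed-point messages of the resulting DE-NFG are diagonal. Its fixed points are therefore exactly the nonnegative fixed points of the S-NFG.
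\end{remark}

\section{Loop-Calculus Transform (LCT)}\label{sec:lct}

\begin{definition}
An LCT at a regular fixed point $\vmu$ consists of square matrices $\bm W_{e,f}$, indexed by $\mathcal X_e^2$, with two properties. Column $0$ of $\bm W_{e,f}$ is a positive multiple of $\mu_{e,f}$, and $\bm W_{e,f}\bm W_{e,f'}^\tran=\bm I$ whenever $e$ joins $f$ and $f'$. The transformed local functions are
\begin{align*}
\mathring f(\vx)\defeq\sum_{\tilde\vx_{\partial f}}f(\tilde\vx_{\partial f})\prod_{e\in\partial f}W_{e,f}(\tilde x_e,x_e),
\qquad \vx\in\prod_{e\in\partial f}\mathcal X_e^2 .
\end{align*}
\end{definition}

An explicit family of such matrices is constructed in~\cite[Section V]{HV}. Our positive results hold for every LCT, and our examples use members of that explicit family.

\begin{proposition}[{\cite[Section V]{HV}}]\label{prop:lct}
An LCT preserves the partition function of every cover. Moreover, $\mathring f(\bm0)>0$ for all $f$, $\prod_f\mathring f(\bm0)=\ZS(\sfN,\vmu)$, and $\mathring f(\vx)=0$ whenever $\vx$ has weight one.
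\end{proposition}

These facts use only the two defining properties. The inserted matrices cancel on every edge, and the remaining claims follow from~\eqref{eq:spa} and $\bm W_{e,f}^\tran\bm W_{e,f'}=\bm I$.

\begin{definition}
Put $\varphi_f\defeq\mathring f/\mathring f(\bm0)$. The loop weights $\vL=(L_f)_f$ are given by
\begin{align*}
L_f\defeq\sum_{\vx\neq\bm0}|\varphi_f(\vx)| .
\end{align*}
We also define matrices indexed by the triples $(e,f,s)$ with $e\in\partial f$ and $s\in\mathcal X_e^2\setminus\{0\}$. For $e\neq e'$, the entry of $\bm B$ in position $\bigl((e,f,s),(e',f,s')\bigr)$ is the value of $\varphi_f$ with $s$ on $e$, $s'$ on $e'$, and $0$ elsewhere. All other entries of $\bm B$ vanish. The permutation matrix $\bm S$ exchanges the two ends of every edge, and $\bm J\defeq\bm S\bm B$.
\end{definition}

The matrix $\bm J$ is the linearization of the SPA at $\vmu$ in the transformed coordinates.

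\section{The Region of Loop Weights}\label{sec:region}

In a configuration of a transformed cover, let $p_e$ be the fraction of copies of $e$ that carry a nonzero symbol. Let $q_f$ be the fraction of copies of $f$ that see a nonzero symbol. By Proposition~\ref{prop:lct}, the configuration can contribute only if $(\vp,\vq)$ lies in the following polytope.

\begin{definition}
Let $\setP(\sfG)$ be the set of all $(\vp,\vq)\in[0,1]^{\setE}\times[0,1]^{\setF}$ with
\begin{align}
\max_{e\in\partial f}p_e\leq q_f\leq\frac12\sum_{e\in\partial f}p_e,\qquad f\in\setF.
\label{eq:polytope}
\end{align}
For $\vL\in\mathbb R_{\geq0}^{\setF}$, put
\begin{align*}
\Psi_{\vL}(\vp,\vq)\defeq\sum_f\bigl(h(q_f)+q_f\log L_f\bigr)-\sum_eh(p_e).
\end{align*}
We call $\vL$ supercritical if $\Psi_{\vL}>0$ somewhere on $\setP(\sfG)$. We call $\vL$ subcritical if $\theta\vL$ is not supercritical for some $\theta>1$.
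\end{definition}

If $\vL$ is not supercritical, then $\vL/\theta$ is subcritical for every $\theta>1$. So the two cases leave out only boundary points.

\begin{theorem}\label{thm:region}
Let $\sfG$ be a graph.
\begin{enumerate}
\item Let $\vmu$ be a regular fixed point of a DE-NFG $\sfN$ on $\sfG$, and suppose that an LCT at $\vmu$ has subcritical loop weights. Then $\bm J$ has spectral radius less than $1$, and
\begin{align}
\lim_{M\to\infty}\left(\frac{\ZBM(\sfN)}{\ZS(\sfN,\vmu)}\right)^{\!M}=\frac{1}{\sqrt{\det(\bm I-\bm J)}}\in\mathbb R_{>0}.
\label{eq:asym}
\end{align}
In particular, $\lim_M\ZBM(\sfN)=\ZS(\sfN,\vmu)$.

\item Let $\vL$ be supercritical. Then there are a DE-NFG $\sfN$ on $\sfG$, a regular fixed point $\vmu$, and an LCT at $\vmu$ with loop weights at most $\vL$ componentwise, such that $\limsup_M\ZBM(\sfN)>\ZS(\sfN,\vmu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:region}.
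\end{proof}

Subcriticality can be verified without solving an optimization problem.

\begin{theorem}\label{thm:girth}
Let $\sfG$ have finite girth $\gamma$. A vector $\vL\in\mathbb R_{\geq0}^{\setF}$ is subcritical if
\begin{align}
\prod_f(1+L_f)<2^\gamma
\qquad\text{or}\qquad
\max_fL_f<1.
\label{eq:conditions}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:girth}.
\end{proof}

\section{The Optimal Constant}\label{sec:constant}

\begin{definition}
Let $c(\sfG)$ be the supremum of all $c$ with the following property. For every DE-NFG $\sfN$ on $\sfG$, every maximal fixed point, and every LCT at that fixed point, the inequality $\prod_f(1+L_f)<c$ implies $\lim_M\ZBM(\sfN)=\ZS^*(\sfN)$.
\end{definition}

Because the inequality is strict, $c=c(\sfG)$ itself has this property.

\begin{theorem}\label{thm:main}
Let $\sfG$ be connected, with finite girth $\gamma$. Then $c(\sfG)=2^\gamma$ if $|\setE|>|\setF|$, and $c(\sfG)=3^\gamma$ if $|\setE|=|\setF|$.
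\end{theorem}
\begin{proof}
Theorems~\ref{thm:region} and~\ref{thm:girth} give $c(\sfG)\geq2^\gamma$. The remaining claims are Theorem~\ref{thm:example} and Proposition~\ref{prop:unicyclic} below.
\end{proof}

The second part of Theorem~\ref{thm:region} does not bound $c(\sfG)$ from above, since its fixed point need not be maximal. The next theorem supplies a fixed point that has no competitor at all.

\begin{theorem}\label{thm:example}
Let $\sfG$ be connected with $|\setE|>|\setF|$, and let $\sfC$ be a shortest cycle. There are an integer $k\geq1$ and DE-NFGs $\sfN_t$ on $\sfG$, $t>0$, with diagonal Choi matrices and $|\mathcal X_e|\leq3$, that have the following properties.
\begin{enumerate}
\item $\sfN_t$ has exactly one SPA fixed point. It is regular, and $\ZS^*(\sfN_t)=1$.
\item Every $M$-cover of $\sfN_t$ has partition function at least $(1+t^{k+1})^M$.
\item For a suitable LCT, as $t\to0$, we have $L_f\to1$ for the nodes on $\sfC$ and $L_f\to0$ for all other nodes.
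\end{enumerate}
Consequently, neither constant in~\eqref{eq:conditions} can be increased on $\sfG$, even for maximal fixed points.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:example}.
\end{proof}

\begin{proposition}\label{prop:unicyclic}
If $\sfG$ is connected and has exactly one cycle, of length $\gamma$, then $c(\sfG)=3^\gamma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:unicyclic}.
\end{proof}

The examples behind these two results also contradict the conjecture in~\cite[Section IV]{HV}.

\begin{corollary}
Every connected graph with a cycle carries a DE-NFG $\sfN$ with $0<\ZS^*(\sfN)<\liminf_M\ZBM(\sfN)$.
\end{corollary}

\subsection{Discussion of the Conditions}

\emph{Size of the improvement.} Suppose that all nodes have the same loop weight $L$. Then~\eqref{eq:HV} requires $L<(3/2)^{1/|\setF|}-1$, which tends to zero as the graph grows, whereas~\eqref{eq:conditions} allows every $L<1$. The product condition in~\eqref{eq:conditions} covers a different regime, in which a few nodes have large weights. Both graphs in the simulations of~\cite[Section IV]{HV} have $c(\sfG)=8$. For the triangle family of~\cite[Section VII]{HV}, where $L_f=2|\epsilon|$, the constant $27$ enlarges the range covered by the theorem from about $|\epsilon|<0.0724$ to the whole range $|\epsilon|<1$.

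\emph{Checkability.} Theorem~\ref{thm:region} does not assume maximality. It can be applied to whichever regular fixed point the SPA returns, and under~\eqref{eq:conditions} it identifies the graph-cover limit with the value of that fixed point. For an S-NFG, by~\cite{V13}, this certifies that the value is the Bethe partition function.

\emph{Scope.} The extremal examples use local functions with zeros, so their Choi matrices are singular. For positive definite Choi matrices, the constants in Theorem~\ref{thm:main} remain sufficient, but we do not claim that they are optimal.

\section{Conclusion and Open Problems}\label{sec:conclusion}

The best constant in the graph-cover theorem of~\cite{HV} depends only on the girth of a connected graph and on whether it has a second cycle. Two questions are not answered here.
\begin{itemize}
\item \textbf{Positive definite Choi matrices.} What is the optimal constant at a maximal fixed point within this smaller class?
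\item \textbf{Overestimation.} In our examples the fixed-point value is too small. How large must $\prod_f(1+L_f)$ be before the value of a fixed point can exceed $\limsup_M\ZBM(\sfN)$?
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:region}}\label{apx:region}

\subsection{The Subcritical Case}

Put $R_M\defeq\bigl(\ZBM(\sfN)/\ZS(\sfN,\vmu)\bigr)^M\geq0$. By Proposition~\ref{prop:lct}, this is the mean partition function of the $M$-covers with local functions $\varphi_f$. Fix $\theta>1$ such that $\Psi_{\theta\vL}\leq0$ on $\setP(\sfG)$.

\emph{Expansion by types.} A type is an array of nonnegative integers $n_f(\vx)$, indexed by the nodes $f$ and their local configurations $\vx$ of weight at least two. We require that, for every edge $e$ and every symbol $s\neq0$, the number $n_e(s)\defeq\sum_{\vx:\,x_e=s}n_f(\vx)$ is the same at both endpoints $f$ of $e$. Put
\begin{align*}
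N_f\defeq\sum_{\vx}n_f(\vx),\qquad N_e\defeq\sum_{s\neq0}n_e(s),\qquad K\defeq\sum_fN_f .
\end{align*}
Every type satisfies
\begin{align}
\max_{e\in\partial f}N_e\leq N_f\leq\frac12\sum_{e\in\partial f}N_e .
\label{eq:typeconstraint}
\end{align}
There are $(M)_{N_f}/\prod_{\vx}n_f(\vx)!$ ways to assign local configurations of this type to the copies of $f$. A uniform permutation matches the symbols at the two ends of $e$ with probability $\prod_sn_e(s)!/(M)_{N_e}$. Hence $R_M=\sum_Kr_{M,K}$, where
\begin{align}
r_{M,K}\defeq\sum_{\bm n}\frac{\prod_f(M)_{N_f}}{\prod_e(M)_{N_e}}\cdot\prod_{e,s}n_e(s)!\cdot\prod_{f,\vx}\frac{\varphi_f(\vx)^{n_f(\vx)}}{n_f(\vx)!}
\label{eq:types}
\end{align}
and the sum runs over the types with the given $K$ and with $N_f\leq M$ for all $f$.

\emph{A bound uniform in $M$.} For $0\leq N\leq M$, we have
\begin{align}
\frac{1}{4N+2}\leq\binom MN\exp\bigl(-Mh(N/M)\bigr)\leq1 .
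\label{eq:binom}
\end{align}
Indeed, the middle expression is the probability that a binomial variable with parameters $M$ and $N/M$ equals its mode $N$. By Markov's inequality, the $2N+1$ values $0,\ldots,2N$ have total probability at least $1/2$.

Fix the numbers $N_f$ and $N_e$ of some type, and put $q_f=N_f/M$ and $p_e=N_e/M$. Then $(\vp,\vq)\in\setP(\sfG)$ by~\eqref{eq:typeconstraint}. Let $\Sigma$ be the sum of the absolute values of the corresponding terms of~\eqref{eq:types}. We obtain
\begin{align*}
\Sigma\overset{(a)}{\leq}\frac{\prod_f\binom{M}{N_f}L_f^{N_f}}{\prod_e\binom M{N_e}}
\overset{(b)}{\leq}(4K+2)^{|\setE|}\exp\bigl(M\Psi_{\vL}(\vp,\vq)\bigr)
\overset{(c)}{\leq}(4K+2)^{|\setE|}\,\theta^{-K}.
\end{align*}
Step $(a)$ uses $\prod_sn_e(s)!\leq N_e!$ and then the multinomial theorem at each node. Step $(b)$ uses~\eqref{eq:binom} and $N_e\leq K$. Step $(c)$ uses $M\Psi_{\vL}=M\Psi_{\theta\vL}-K\log\theta$. Summing over the choices of $N_f$ and $N_e$ gives, for all $M$,
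\begin{align}
|r_{M,K}|\leq(K+1)^{|\setF|+|\setE|}(4K+2)^{|\setE|}\,\theta^{-K}.
\label{eq:dominate}
\end{align}

\emph{The limit.} For a fixed type, the first factor in~\eqref{eq:types} is asymptotic to $M^{\sum_fN_f-\sum_eN_e}$. By~\eqref{eq:typeconstraint}, the exponent is at most zero. It equals zero exactly when the type uses only local configurations of weight two. So $r_{M,K}\to r_K$, where $r_K$ is the sum~\eqref{eq:types} over these types with the first factor omitted. By~\eqref{eq:dominate}, the function $R(z)\defeq\sum_Kr_Kz^K$ is analytic for $|z|<\theta$, and dominated convergence gives $R_M\to R(1)$.

\emph{Absence of cancellation.} For each edge $e$, with endpoints $f$ and $f'$, and each $s\neq0$, take an independent standard complex Gaussian variable $\xi_{e,f,s}$ and put $\xi_{e,f',s}\defeq\overline{\xi_{e,f,s}}$. The moment $\mathbb E[\xi^a\overline\xi^b]$ of such a variable is $a!$ if $a=b$, and zero otherwise. With $Q\defeq\frac12\bm\xi^\tran\bm B\bm\xi$, the multinomial theorem therefore gives $r_K=\mathbb E[Q^K]/K!$.

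Write $\bm\xi=\bm U\bm\eta$ with a real standard Gaussian vector $\bm\eta$. Then $\bm U\bm U^\tran=\mathbb E[\bm\xi\bm\xi^\tran]=\bm S$. For small $|z|$,
\begin{align*}
R(z)=\mathbb E\bigl[\exp(zQ)\bigr]=\det(\bm I-z\bm U^\tran\bm B\bm U)^{-1/2}=\det(\bm I-z\bm J)^{-1/2}.
\end{align*}
By the identity theorem, $R(z)^2\det(\bm I-z\bm J)=1$ on the whole disk $|z|<\theta$. Hence $\bm J$ has spectral radius at most $1/\theta$, and $R(1)\neq0$. Since $R(1)$ is a limit of nonnegative numbers, it is positive. This proves~\eqref{eq:asym}.

\subsection{The Supercritical Case}

Let $(\vp,\vq)\in\setP(\sfG)$ satisfy $\Psi_{\vL}(\vp,\vq)>0$. Consider a node with $q_f>0$, so that $L_f>0$. The vector $(p_e/q_f)_{e\in\partial f}$ lies in the polytope $\{\bm r\in[0,1]^{\partial f}:\sum_er_e\geq2\}$, whose vertices are integral. It is therefore the mean of a probability distribution $\pi_f$ on binary vectors of weight at least two.

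Define a binary S-NFG by $f(\bm0)=1$ and $f(\vx)=L_f\pi_f(\vx)$ for $\vx\neq\bm0$. If $q_f=0$, let $f$ be the indicator function of $\bm0$. The messages concentrated on $0$ form a regular fixed point of value $1$. Identity matrices give an LCT, with loop weights at most $\vL$.

Vontobel's theorem~\cite{V13} states that, for an S-NFG, $\log\limsup_M\ZBM$ is the maximum of
\begin{align*}
\sum_f\sum_{\vx}\beta_f(\vx)\log\frac{f(\vx)}{\beta_f(\vx)}-\sum_eH(\beta_e)
\end{align*}
over all probability distributions $\beta_f$ with consistent edge marginals $\beta_e$, where $H$ is the entropy. Take $\beta_f(\bm0)=1-q_f$ and $\beta_f(\vx)=q_f\pi_f(\vx)$ for $\vx\neq\bm0$. Then $\beta_e(1)=p_e$, and the expression equals $\Psi_{\vL}(\vp,\vq)>0$. Remark~\ref{rem:embed} completes the proof.

\section{Proof of Theorem~\ref{thm:girth}}\label{apx:girth}

For $(\vp,\vq)\in\setP(\sfG)$, put
\begin{align*}
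P_f\defeq\sum_{e\in\partial f}p_e,\qquad
\Delta_f\defeq\frac12\sum_{e\in\partial f}h(p_e)-h(q_f).
\end{align*}
Then $\Psi_{\vL}=\sum_f(q_f\log L_f-\Delta_f)$. If $q_f=0$, then $P_f=\Delta_f=0$. Otherwise, concavity gives $h(p_e)\geq(p_e/q_f)h(q_f)$, and so
\begin{align}
\Delta_f\geq\frac{h(q_f)}{q_f}\left(\frac{P_f}2-q_f\right)\geq0 .
\label{eq:delta}
\end{align}
Thus a vector with $\max_fL_f\leq1$ is not supercritical, which proves the claim for the second condition in~\eqref{eq:conditions}.

The first condition is also preserved when $\vL$ is multiplied by a number slightly larger than $1$. So it suffices to show that $\Psi_{\vL}(\vp,\vq)>0$ implies $\prod_f(1+L_f)>2^\gamma$. Such a point has $\vq\neq\bm0$. Let $q^*\defeq\max_fq_f$, and put
\begin{align*}
a_f\defeq\frac{q_f}{q^*},\qquad b_f\defeq\min\left\{1,\frac{P_f}{2q^*}\right\}.
\end{align*}
By~\eqref{eq:polytope}, we have $q_f\leq a_f\leq b_f\leq1$.

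\begin{lemma}\label{lem:local}
For every node $f$, it holds that $h(a_f/2)+\Delta_f/(2q^*)\geq b_f\log2$.
\end{lemma}
\begin{proof}
We use the standard inequality $h(r)\geq4r(1-r)\log2$. It follows from
\begin{align*}
\log2-h\Bigl(\frac{1-x}2\Bigr)=\sum_{j\geq1}\frac{x^{2j}}{2j(2j-1)}\leq x^2\log2,\qquad |x|\leq1 .
\end{align*}
The lemma is trivial if $q_f=0$. Otherwise, we drop the index $f$ and obtain $h(a/2)\geq a(2-a)\log2$. From~\eqref{eq:delta}, $q\leq a$, and $P/2-q\geq q^*(b-a)$, we also obtain $\Delta/(2q^*)\geq2(1-a)(b-a)\log2$. Finally,
\begin{align*}
a(2-a)+2(1-a)(b-a)-b=(b-a)^2+b(1-b)\geq0. &\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:tree}
It holds that $\sum_fb_f\geq\gamma$.
\end{lemma}
\begin{proof}
Choose a node $v$ with $q_v=q^*$, so that $b_v=1$. Let $\setV_j$ be the set of nodes at distance $j$ from $v$. Let $F_j$ be the sum of $p_e$ over the edges between $\setV_{j-1}$ and $\setV_j$. Then $F_1=P_v\geq2q^*$.

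If $j\geq1$ and $2j<\gamma$, every $f\in\setV_j$ has exactly one edge $e(f)$ to $\setV_{j-1}$. If moreover $2j+1<\gamma$, all its other edges lead to $\setV_{j+1}$. Since $P_f\geq2p_{e(f)}$, we then have $F_{j+1}\geq F_j$. By induction, $F_j\geq2q^*$ for $1\leq j\leq\gamma/2$. Therefore
\begin{align*}
\sum_{f\in\setV_j}b_f&\geq\sum_{f\in\setV_j}\frac{p_{e(f)}}{q^*}=\frac{F_j}{q^*}\geq2, && 1\leq j<\gamma/2,\\
\sum_{f\in\setV_j}b_f&\geq\min\left\{1,\frac{F_j}{2q^*}\right\}=1, && j=\gamma/2 \text{ and $\gamma$ even}.
\end{align*}
Adding these bounds to $b_v=1$ gives $\gamma$ for either parity.
\end{proof}

We now combine the two lemmas:
\begin{align*}
\sum_f\log(1+L_f)
\overset{(a)}{\geq}\sum_f\left(h\Bigl(\frac{a_f}2\Bigr)+\frac{q_f\log L_f}{2q^*}\right)
\overset{(b)}{>}\sum_f\left(h\Bigl(\frac{a_f}2\Bigr)+\frac{\Delta_f}{2q^*}\right)
\overset{(c)}{\geq}\gamma\log2 .
\end{align*}
Step $(a)$ is the Gibbs inequality $\log(1+L)\geq h(r)+r\log L$ with $r=a_f/2$. Step $(b)$ is the assumption $\Psi_{\vL}(\vp,\vq)>0$. Step $(c)$ follows from Lemmas~\ref{lem:local} and~\ref{lem:tree}. This completes the proof.

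\section{Proof of Theorem~\ref{thm:example}}\label{apx:example}

We construct an S-NFG and apply Remark~\ref{rem:embed}. The cycle $\sfC$ slightly favors the all-one state. A weak signal sent through the rest of the graph detects this state and turns the transfer matrix of $\sfC$ into a Jordan block.

\subsection{The Construction}

Let $\sfC$ have nodes $v_1,\ldots,v_\gamma$, and let the edge $c_i$ join $v_i$ to $v_{i+1}$, with indices modulo $\gamma$. Contracting $\sfC$ to a single node leaves a connected graph that still has a cycle, possibly a self-loop. After renumbering, $\sfG$ therefore contains one of the following two structures, which use no edge of $\sfC$.
\begin{itemize}
\item \emph{An ear:} a path from $u\defeq v_1$ to a node $w$ of $\sfC$ whose interior nodes are not on $\sfC$. The path may be closed, in which case $w=u$.
\item \emph{A lollipop:} a cycle disjoint from $\sfC$, together with a path, called the stick, from $u\defeq v_1$ to a node $v$ of that cycle. The interior of the stick avoids both cycles. We put $w\defeq u$.
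\end{itemize}
Let $d_1,\ldots,d_k$ be the edges of the following walk from $u$ to $w$. For an ear, the walk is the path itself. For a lollipop, it goes out along the stick, once around the second cycle, and back along the stick.

The edges of $\sfC$ have the alphabet $\{0,1\}$. Any other edge $e$ has the alphabet $\{0\}\cup\{j:d_j=e\}$. Edges with only the symbol $0$ merely contribute positive constants, and we ignore them.

We specify each local function by a polynomial. The variable $X_i$ stands for the symbol $1$ on $c_i$, and $Y_j$ stands for the symbol $j$ on $d_j$. The coefficient of a monomial is the value of the function with these symbols and with $0$ on all other edges. Put
\begin{align*}
\lambda_1\defeq\lambda\defeq1+t^{k+1},\qquad\lambda_i\defeq1\quad(i\neq1).
\end{align*}
Start with $1+\lambda_iX_{i-1}X_i$ at $v_i$, and with $1$ at each node off $\sfC$. Then add
\begin{align*}
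&t\,(1+X_\gamma)\,Y_1 &&\text{at $u$},\\
&t\,Y_jY_{j+1} &&\text{at the node between steps $j$ and $j+1$ of the walk, for $1\leq j<k$},\\
&t\,\lambda_lX_{l-1}X_l\,Y_k &&\text{at $w$, where $l$ is defined by $w=v_l$}.
\end{align*}
This defines $\sfN_t$. In any $M$-cover, the configuration with $1$ on all lifts of $\sfC$ and $0$ elsewhere has value $\lambda^M$. All values are nonnegative, so the second claim of the theorem holds.

\subsection{The Fixed Points}

Consider any fixed point, not necessarily regular. Its messages are nonzero nonnegative vectors. Let $\bm m=(m_0,m_1)$ and $\bm n=(n_0,n_1)$ be the messages entering $u$ along $c_\gamma$ and along $c_1$, respectively. Two facts can be read off from the polynomials.
\begin{itemize}
\item[(F1)] In the message leaving $w$ along $d_k$, entry $k$ is at most $t$ times entry $0$.
\item[(F2)] In the message leaving $u$ along $d_1$, entry $1$ vanishes if $n_0=0$.
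\end{itemize}

\begin{lemma}\label{lem:zeroentry}
Every message on an edge of the walk has a positive entry $0$.
\end{lemma}
\begin{proof}
Each interior node of the walk, other than the node $v$ of a lollipop, acts on messages as $\mathrm{diag}(1,t)$ or $\mathrm{diag}(1,t,t)$. It therefore preserves their zero patterns.

First consider an ear. By (F1), the claim holds for the messages that travel against the walk. Suppose that it fails for those that travel with the walk. Then only the monomial containing $Y_k$ contributes to the message leaving $w$ along $c_{l-1}$, so entry $0$ of that message vanishes. The message travels backward along $\sfC$, through equality nodes, until it enters $u$ along $c_1$. Hence $n_0=0$. By (F2), the message leaving $u$ along $d_1$ is then zero, a contradiction.

Now consider a lollipop, and a message that leaves $v$ along the second cycle. Its entry at the nonzero symbol is a multiple of entry $0$ of the same message after one trip around that cycle. If entry $0$ vanished, the message would be zero. So the claim holds on the second cycle, in both directions. Because of the constant monomial at $v$, it also holds for the messages on the stick that travel toward $u$.

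Finally, the message leaving $v$ along the second cycle in the direction of the walk has a positive entry $0$. This requires the message entering $v$ from the stick to be positive at $0$ or at the symbol of the return trip. Hence the message leaving $u$ is positive at $0$ or at $k$. By (F1), it is positive at $0$.
\end{proof}

Scale these messages so that entry $0$ equals $1$. Let $y_j$ be entry $j$ of the message that crosses $d_j$ in the direction of step $j$. Let $z_j$ be entry $j$ of the opposite message. The fixed-point equations at the interior nodes read
\begin{align}
y_{j+1}=\frac{t\,y_j}{1+s_j},\qquad z_j=\frac{t\,z_{j+1}}{1+s_j'},\qquad1\leq j<k.
\label{eq:walk}
\end{align}
Here each of $s_j$ and $s_j'$ is either zero or, at the node $v$ of a lollipop, a product $t\,y_iz_{i+1}$ that comes from the other passage of the walk through $v$. By (F1), we have $z_k\leq t$, and so $z_1\leq t^k$.

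Contract the local function at $v_i$ with the messages that enter it from the walk. This gives a $2\times2$ matrix $\bm T_i$ with rows indexed by $c_{i-1}$ and columns by $c_i$. All these matrices have positive diagonals, $\bm T_1$ is lower triangular, and the others are diagonal. Their product is
\begin{align*}
\bm T\defeq\bm T_1\cdots\bm T_\gamma=\begin{pmatrix}1+tz_1&0\\ tz_1&\lambda(1+ty_k)\end{pmatrix},
\qquad 1+tz_1\leq\lambda\leq\lambda(1+ty_k).
\end{align*}
The message $\bm m$ is a left eigenvector of $\bm T$. The message leaving $u$ along $c_\gamma$ is a right eigenvector, and it has the same support as $\bm n$.

\emph{Case 1: $z_1>0$.} By the displayed inequalities, every nonnegative right eigenvector of $\bm T$ is a multiple of $(0,1)^\tran$. So all backward messages on $\sfC$ are supported on the symbol $1$. By (F2) and~\eqref{eq:walk}, all $y_j$ vanish. At $w$, only the terms $\lambda_lX_{l-1}X_l(1+tY_k)$ contribute to the message leaving along $d_k$. Hence $z_k=t$, and~\eqref{eq:walk} gives $z_1=t^k$. Consequently,
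\begin{align*}
\bm T=\begin{pmatrix}\lambda&0\\t^{k+1}&\lambda\end{pmatrix}.
\end{align*}
Every left eigenvector of this matrix is a multiple of $(1,0)$. So all forward messages on $\sfC$ are supported on the symbol $0$. Then no term at $w$ contributes to the message leaving along $d_k$, and that message is zero. This case is impossible.

\emph{Case 2: $z_1=0$.} By~\eqref{eq:walk}, all $z_j$ vanish, and all $\bm T_i$ are diagonal. The supports of the messages are then constant along $\sfC$ in each direction, so $z_k=0$ gives $m_1n_1=0$. Entry $0$ of the message leaving $u$ along $d_1$ is now a multiple of $m_0n_0$, and Lemma~\ref{lem:zeroentry} gives $m_0n_0>0$. Since $\bm T$ is diagonal with distinct eigenvalues, every message on $\sfC$ is $(1,0)$. It follows that $y_1=t$, and hence $y_j=t^j$ for all $j$.

So there is at most one fixed point: all messages on $\sfC$ equal $(1,0)$, and $y_j=t^j$ and $z_j=0$ for all $j$. Substitution shows that these messages satisfy~\eqref{eq:spa}, with $Z_e=Z_f=1$ for all $e$ and $f$. This proves the first claim.

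\subsection{The Loop Weights}

Write the two messages on an edge, as vectors indexed by $\mathcal X_e^2$, in the form $\mu_{e,f}=(1,\bm a)$ and $\mu_{e,f'}=(1,\bm b)$. Then $\bm a^\tran\bm b=0$, and both vectors are $O(t)$ as $t\to0$. The matrices
\begin{align*}
\bm W_{e,f}=\begin{pmatrix}1&-\bm b^\tran\\ \bm a&\bm I-\frac12\bm a\bm b^\tran\end{pmatrix},
\qquad
\bm W_{e,f'}=\begin{pmatrix}1&-\bm a^\tran\\ \bm b&\bm I-\frac12\bm b\bm a^\tran\end{pmatrix}
\end{align*}
form an LCT. With this scaling of the messages, they are the matrices of~\cite[Section V]{HV} for the parameters $\zeta=\chi=\delta=1$ and $\epsilon=-1/2$. They tend to $\bm I$ as $t\to0$. Hence $\mathring f$ tends to the function $1+X_{i-1}X_i$ at $v_i$, and to the function $1$ at every other node. This proves the third claim.

\section{Proof of Proposition~\ref{prop:unicyclic}}\label{apx:unicyclic}

Label the cycle $\sfC$ as in Appendix~\ref{apx:example}. The rest of $\sfG$ consists of trees attached to $\sfC$.

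\subsection{The Upper Bound}

Give the edges of $\sfC$ the alphabet $\{0,1,2\}$ and all other edges the alphabet $\{0\}$. Let the local functions off $\sfC$ equal $1$. Place identity matrices at $v_2,\ldots,v_\gamma$, and place
\begin{align*}
\begin{pmatrix}1&0&0\\0&1+t&t\\0&0&1+t\end{pmatrix},\qquad t>0,
\end{align*}
at $v_1$. A regular fixed point yields a left and a right eigenvector of this matrix with nonzero pairing, so both belong to the same eigenvalue. For the eigenvalue $1+t$, the pairing is zero. Hence the only regular fixed point is concentrated on $0$, and it has value $1$.

Identity matrices give an LCT, with $\prod_f(1+L_f)=3^\gamma(1+t)$. Every $M$-cover has partition function at least $(1+t)^M$. Letting $t\to0$ gives $c(\sfG)\leq3^\gamma$.

\subsection{The Lower Bound}

Let $\vmu$ be a maximal fixed point of a DE-NFG on $\sfG$, with an LCT such that $\prod_f(1+L_f)<3^\gamma$.

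\emph{The transfer matrix.} The messages that travel along the trees toward $\sfC$ are determined by the leaves, so they are the same at every fixed point. Contracting them into the nodes of $\sfC$ gives matrices $\bm T_i$. Their product $\bm T\defeq\bm T_1\cdots\bm T_\gamma$ and its transpose both preserve the PSD cone.

At a regular fixed point, the two messages on $c_\gamma$ are eigenvectors of $\bm T$ for a common eigenvalue. This eigenvalue is the contribution of $\sfC$ to $\prod_fZ_f/\prod_eZ_e$. A tree node $f$, together with its edge $e$ toward $\sfC$, contributes $Z_f/Z_e=\kappa_{e,f'}$, which does not depend on the fixed point. So the value of a regular fixed point is proportional to its eigenvalue. Rescale $\bm T$ so that the eigenvalue belonging to $\vmu$ is $1$.

By Proposition~\ref{prop:lct}, the LCT turns $\bm T_i$ into a positive multiple of a block-diagonal matrix $1\oplus\bm A_i$. The absolute values of the entries of $\bm A_i$ sum to at most $L_{v_i}$. Hence $\bm T$ is similar to $1\oplus\bm A$, where $\bm A\defeq\bm A_1\cdots\bm A_\gamma$.

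\emph{At most one large eigenvalue.} Let $\alpha$ and $\alpha'$ be two eigenvalues of $\bm A$, counted with algebraic multiplicity. Let $s_1$ and $s_2$ denote the two largest singular values of a matrix. Then
\begin{align*}
|\alpha\alpha'|
\overset{(a)}{\leq}\prod_is_1(\bm A_i)\,s_2(\bm A_i)
\overset{(b)}{\leq}\prod_i\Bigl(\frac{L_{v_i}}2\Bigr)^2
\overset{(c)}{\leq}\prod_i\Bigl(\frac{1+L_{v_i}}3\Bigr)^3<1 .
\end{align*}
Step $(a)$ is submultiplicativity of the operator norm on the second exterior power. Step $(b)$ holds because the sum of the singular values is at most the sum of the absolute values of the entries. Step $(c)$ is the arithmetic-geometric mean inequality for $1$, $L_{v_i}/2$, $L_{v_i}/2$. Thus $\bm A$ has at most one eigenvalue of modulus at least $1$.

\emph{The spectral radius.} Suppose that $\bm T$ has spectral radius $\rho>1$. A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius~\cite[Chapter 1]{BP94}. So $\rho$ is an eigenvalue of $\bm T$ with PSD left and right eigenvectors. It is algebraically simple by the previous paragraph. The pairing of the two eigenvectors is therefore nonzero, and hence positive.

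Propagate these eigenvectors around $\sfC$, and then outward along the trees, by~\eqref{eq:spa}. The resulting messages are PSD. The pairing stays positive on every edge, because $Z_f$ is a positive multiple of $Z_e$ for each $e\in\partial f$. We obtain a regular fixed point of value $\rho\cdot\ZS(\sfN,\vmu)$, which contradicts maximality. Hence $\rho=1$.

\emph{The cover average.} Define $R_M$ as in Appendix~\ref{apx:region}, with $R_0\defeq1$. After the LCT, every contributing configuration of a cover is zero on the lifts of the trees. The lifts of $\sfC$ correspond to the cycles of a uniform permutation of $M$ elements, and a cycle of length $j$ contributes the factor $\tr(\bm T^j)$. The cycle index gives the known identities (see, e.g.,~\cite[Section 1.3]{W26})
\begin{align}
\sum_{M\geq0}R_Mz^M=\frac1{\det(\bm I-z\bm T)},
\qquad
M R_M=\sum_{j=1}^M\tr(\bm T^j)\,R_{M-j}.
\label{eq:cycleindex}
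\end{align}

The matrix $\bm T$ preserves Hermitian messages, so its spectrum is closed under conjugation. An eigenvalue of $\bm A$ on the unit circle must therefore be $1$ or $-1$. Hence $\det(\bm I-z\bm T)$ is one of
\begin{align*}
(1-z)D(z),\qquad(1-z)^2D(z),\qquad(1-z^2)D(z),
\end{align*}
where $D$ is a real polynomial with $D(0)=1$ and no zero in the closed unit disk. In particular, $D(\pm1)>0$. In these three cases, $R_M$ equals
\begin{align*}
\frac1{D(1)}+o(1),\qquad\frac M{D(1)}+O(1),\qquad\frac1{2D(1)}+\frac{(-1)^M}{2D(-1)}+o(1),
\end{align*}
respectively. So $R_M=O(M)$, and $R_M$ is bounded away from zero for large even $M$.

It remains to treat odd $M$. Each $\tr(\bm T^j)$ is nonnegative, being a normalized partition function of a cover, and $\tr(\bm T)>0$ because $Z(\sfN)>0$. The second identity in~\eqref{eq:cycleindex} therefore gives $R_M\geq\tr(\bm T)R_{M-1}/M$. It follows that $R_M^{1/M}\to1$, that is, $\ZBM(\sfN)\to\ZS^*(\sfN)$. This proves $c(\sfG)\geq3^\gamma$.

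\end{document}
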